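# Secure Lossy Source Coding for Helper and Gray-Wyner Models: A Short Proof by Ranking

Claude

*Autonomous unpublished manuscript*

**Abstract**

Benammar and Zaidi determined the rate-distortion-equivocation regions of two Helper models and two Gray-Wyner models in which an eavesdropper reads the public link but not the private links. We give a short, self-contained proof of all four characterizations in the same setting: memoryless sources, finite alphabets and equivocation per source letter. The difficult step is to show that a description computed from a secret source reveals almost nothing about it. We start from a code designed without regard to secrecy and replace its public index by the rank of that index in its conditional distribution given the secret. The $k$-th largest probability is at most $1/k$, so an index with $M$ values then leaks at most $\log(1+\ln M)$ bits, whatever the code. This replaces the counting lemma and the equivocation analysis of the original proof. No joint typicality, random binning or Fourier-Motzkin elimination is used.

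## I. Introduction

In source coding with secrecy constraints, as studied by Yamamoto [2], a description must be useful to a receiver and yet leave an eavesdropper uncertain about part of the source. Benammar and Zaidi [1] added private links to this setting, first for one receiver and then for the two receivers of a Gray-Wyner network [3]. We take their Theorem 5 as the main result, since it contains the Helper problem for which their counting lemma was developed. We prove it in full and obtain their other four theorems with little additional work. The theorems are due to [1] and keep their numbers from there.

### *A. Helper Model and Contributions*

One receiver observes a public and a private message. In the first class of models, it reproduces $S_1^n$ lossily and the pair $(S_0^n,S_1^n)$ is to be hidden. In the second, it also recovers $S_0^n$ losslessly, and only $S_0^n$ is to be hidden. We deduce both regions from the two-receiver results.

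### *B. Gray-Wyner Model and Contributions*

Two receivers share the public message, and each has its own private message. In the main model, both recover the secret $S_0^n$, and Receiver $j$ reproduces $S_j^n$ lossily. As in [1], we describe $S_0^n$ first and then code the other sources with $S_0^n$ as side information. The public index of this second stage depends on $S_0^n$, so its leakage must be bounded.

In [1, Appendices C, D and G], the encoder chooses at random among the jointly typical codewords. A second-moment argument estimates their number, this gives a pointwise bound on the conditional law of the index, and that bound is converted into an equivocation bound.

Our observation is that the receivers decode $S_0^n$ before they need the index. The index may therefore be relabeled by any permutation that depends on $S_0^n$, at no cost in rate or distortion. Sorting the labels by conditional probability makes the leakage logarithmic in the blocklength (Lemma 1). The proof takes three lines and uses no property of the source or the codebook. What remains is ordinary source coding, for which we also include a proof.

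### *C. Related Work*

Equivocation is commonly bounded through entropy estimates for typical sequences in a random codebook, as in [4], [5]. Such estimates depend on how the code was generated. Benammar and Zaidi also point to another proof that the index is nearly independent of the secret (their reference [31], which we have not consulted). Exact independence from a secret can be obtained with randomized encoders through functional representation [6], [7].

The ranking inequality itself is not new. Conditional ranks go back to Shannon [8], and the bound $1/k$ underlies the inequalities of Wyner [9] and Arıkan [10]. The closest work is that of Li [11, Proposition 8 and Theorem 11], who calls the rank a *conditional compression* and shows that its entropy exceeds the conditional entropy only by a logarithmic term. Lemma 1 is an elementary form of this fact. Our contribution is its use to remove the secrecy analysis from these coding theorems; we know of no earlier proof of them along these lines.

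The remaining ingredients are standard. The auxiliary variable in the converse is essentially that of [1], and the underlying code is built by rejection sampling, in the spirit of [12].

### *D. Outline and Notation*

Sections II and III state the Helper and Gray-Wyner results, and Section III proves the ranking lemma. Appendices A and B prove Theorem 5. Appendices C and D treat the other theorems.

All alphabets, including those of reconstructions and auxiliary variables, are finite. Distortion measures take values in $[0,\infty)$ and so are bounded. Rates, distortion levels and equivocation levels are nonnegative. We write $[1:M]=\{1,\dots,M\}$, and $\log$ is to base 2.

Besides basic properties of entropy and divergence and Fano's inequality, we use two facts.

- **(F1)** A sum of $n$ i.i.d. copies of a finitely-valued real random variable lies within $n^{2/3}$ of its mean with probability $1-o(1)$ (Chebyshev).
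- **(F2)** The convex hull of a compact subset of $\mathbb R^m$ is compact (Carathéodory).

## II. Secure Lossy Helper Problems

### *A. System Models and Definitions*

**Definition 1.** The source $(S_0^n,S_1^n)$ consists of $n$ i.i.d. pairs. A code maps it to a public message $W\in[1:M_n]$ and a private message $W_1\in[1:M_{1,n}]$, and maps $(W,W_1)$ to a reconstruction $\hat S_1^n$. A tuple $(R,R_1,D_1,\Delta)$ is *achievable* if some sequence of codes satisfies, for $j=1$,

$$\limsup_n \frac{\log M_n}{n}\le R,\quad \limsup_n \frac{\log M_{j,n}}{n}\le R_j,\quad \limsup_n \frac1n\sum_{i=1}^n\mathbb E\, d_j(S_{j,i},\hat S_{j,i})\le D_j, \tag{1}$$

together with the requirement of the model:

- *Model (a):* $\liminf_n \frac1n H(S_0^n,S_1^n|W)\ge\Delta$.
- *Model (b):* $\liminf_n \frac1n H(S_0^n|W)\ge\Delta$, and the receiver decodes $S_0^n$ with error probability tending to zero.

### *B. Helper Model with Equivocation on Both Sources*

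**Theorem 1.** *A tuple $(R,R_1,D_1,\Delta)$ is achievable in Helper model (a) if and only if*

$$R\ge I(U;S_0,S_1),\qquad R_1\ge I(\hat S_1;S_0,S_1|U),\qquad \Delta\le H(S_0,S_1|U)$$

*for some $P_{U\hat S_1|S_0S_1}$ with $\mathbb E\, d_1(S_1,\hat S_1)\le D_1$.*

*Proof.* This is a special case of Theorem 4; see Appendix D. □

### *C. Helper Model with Reproduction of Both Sources*

Let $\rho(D)$ be the minimum of $I(\hat S_1;S_1|S_0)$ over all $P_{\hat S_1|S_0S_1}$ with $\mathbb E\, d_1(S_1,\hat S_1)\le D$, and $+\infty$ if there is none.

**Theorem 2.** *A tuple $(R,R_1,D_1,\Delta)$ is achievable in Helper model (b) if and only if*

$$R+R_1\ge H(S_0)+\rho(D_1),\qquad \Delta\le\min\{H(S_0),R_1\}. \tag{2}$$

**Theorem 3.** *Every tuple satisfying (2) is also achieved by an encryption scheme. In it, part of the description of $S_1^n$ is sent privately and serves as a one-time pad for a publicly sent part of the description of $S_0^n$. The key rate may be any $\kappa$ with $0\le\kappa\le\min\{R,\rho(D_1),\Delta\}$.*

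*Proof.* Both theorems are proved in Appendix D. □

## III. Secure Lossy Gray-Wyner Problems

### *A. System Models and Definitions*

**Definition 2.** The source $(S_0^n,S_1^n,S_2^n)$ consists of $n$ i.i.d. triples. A code maps it to a public message $W\in[1:M_n]$ and private messages $W_j\in[1:M_{j,n}]$, $j=1,2$. Receiver $j$ computes $\hat S_j^n$ from $(W,W_j)$. A tuple $(R,R_1,R_2,D_1,D_2,\Delta)$ is *achievable* if some sequence of codes satisfies (1) for $j=1,2$, together with the requirement of the model:

- *Model (a):* $S_0$ is constant, and $\liminf_n\frac1nH(S_1^n,S_2^n|W)\ge\Delta$.
- *Model (b):* $\liminf_n\frac1nH(S_0^n|W)\ge\Delta$, and both receivers decode $S_0^n$ with error probability tending to zero.

Put $X=(S_1,S_2)$ and $h=H(S_0)$. A *test distribution* is a law of $(U,S_0,X,\hat S_1,\hat S_2)$ under which $(S_0,X)$ has the source law. Its *parameters* are

$$a=I(U;X|S_0),\qquad b_j=I(\hat S_j;X|U,S_0),\qquad \delta_j=\mathbb E\, d_j(S_j,\hat S_j),\qquad j=1,2.$$

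By the chain rule, $a+b_j=I(U,\hat S_j;S_1,S_2|S_0)$.

### *B. Gray-Wyner Model with Equivocation on Both Sources*

**Theorem 4.** *A tuple is achievable in Gray-Wyner model (a) if and only if some test distribution satisfies, for $j=1,2$, $\delta_j\le D_j$ and*

$$R\ge I(U;S_1,S_2),\qquad R_j\ge I(\hat S_j;S_1,S_2|U),\qquad \Delta\le H(S_1,S_2|U).$$

*Proof.* See Appendix C. Here the leakage equals $H(W)$, so the length of the public message already controls it. □

### *C. Gray-Wyner Model with Reproduction of Both Sources*

**Theorem 5.** *A tuple is achievable in Gray-Wyner model (b) if and only if some test distribution satisfies, for $j=1,2$, $\delta_j\le D_j$ and*

$$R\ge a,\qquad R_j\ge\Delta+b_j,\qquad R+R_j\ge h+a+b_j,\qquad \Delta\le h. \tag{3}$$

*Proof.* The full proof is in Appendix A. In outline, $nr$ bits of a lossless description of $S_0^n$ are sent publicly, for a suitable $r\le h-\Delta$, and the other bits are sent on both private links. The pair $X^n$ is coded with side information $S_0^n$. The public index of that code is replaced by its rank, to which the next lemma applies. □

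**Lemma 1** (Ranking). *Let $Z$ and $V\in[1:M]$ be any finitely-valued random variables. For each $z$, list $[1:M]$ in order of nonincreasing $P_{V|Z}(\cdot|z)$, with ties broken in a fixed way and any order if $P_Z(z)=0$. Let $K$ be the position of $V$ in the list for $Z$. Then $V$ is a function of $(Z,K)$, and*

$$I(Z;K)\le\log(1+\ln M).$$

*Proof.* $V$ is the $K$-th entry of the list for $Z$. Since $P_{K|Z}(k|z)$ is nonincreasing in $k$ and sums to one, it is at most $1/k$. Let $c=\sum_{k=1}^M 1/k\le 1+\ln M$, so that $q(k)=1/(ck)$ is a probability distribution. Then

$$I(Z;K)=\mathbb E\log\frac{P_{K|Z}(K|Z)}{q(K)}-D(P_K\|q)\le\log c. \qquad\square$$

**Remark 1.** The codes of Appendix A are deterministic and satisfy $H(S_0^n|W)\ge n\Delta-\log n-O(1)$, whereas the theorem asks only for $n\Delta-o(n)$. For $\Delta=h$, the leakage over the whole block is thus at most $\log n+O(1)$ bits. We do not claim that it tends to zero.

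## Appendix A: Proof of Theorem 5

Conditions (3) hold if and only if there is an $r\in[0,h]$ such that

$$R\ge a+r,\qquad R_j\ge b_j+h-r\quad(j=1,2),\qquad \Delta\le h-r. \tag{4}$$

Indeed, (4) gives (3) at once. Given (3), take $r=\min\{h-\Delta,\,R-a\}$. In both directions of the proof, $r$ plays the role of the leakage rate.

### *A. Proof of Converse*

**Lemma 2.**

*(i) Let $W,W_1,W_2$ be functions of $(S_0^n,X^n)$, and let $\hat S_j^n$ be a function of $(S_0^n,W,W_j)$. Then there is a test distribution whose $\delta_j$ are the expected per-letter distortions and for which*

$$na=H(W|S_0^n),\qquad nb_j\le H(W_j|W,S_0^n).$$

*(ii) The parameter vectors $(a,b_1,b_2,\delta_1,\delta_2)$ of all test distributions form a compact set.*

*Proof.* (i) Let $Q$ be uniform on $[1:n]$ and independent of the source. Take $U=(Q,W,S_0^n,X^{Q-1})$, and let $S_0,X,\hat S_1,\hat S_2$ be the $Q$-th letters of the corresponding sequences. This is a test distribution with the stated distortions. Memorylessness and the chain rule give

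$$na=H(X^n|S_0^n)-\sum_i H(X_i|W,S_0^n,X^{i-1})=I(W;X^n|S_0^n)=H(W|S_0^n),$$

$$nb_j=\sum_i I(\hat S_{j,i};X_i|W,S_0^n,X^{i-1})\le\sum_i I(W_j;X_i|W,S_0^n,X^{i-1})=H(W_j|W,S_0^n).$$

(ii) Map each law $\pi$ of $(S_0,X,\hat S_1,\hat S_2)$ to

$$\big(\pi,\ H_\pi(X|S_0),\ I_\pi(\hat S_1;X|S_0),\ I_\pi(\hat S_2;X|S_0)\big).$$

This map is continuous on a simplex, so the convex hull of its image is compact by (F2). Read the weights of a convex combination as $P_U$ and the laws $\pi$ as conditional laws given $U$. The hull then consists exactly of the vectors $(P_{S_0X\hat S_1\hat S_2},H(X|U,S_0),b_1,b_2)$. Prescribing the law of $(S_0,X)$ selects a closed subset, on which the parameters are continuous functions. □

Consider a sequence of codes achieving the tuple. For each $n$, take the test distribution of Lemma 2(i) and put $r=\frac1nI(W;S_0^n)\in[0,h]$. Fano's inequality gives $H(S_0^n|W,W_j)=o(n)$. Therefore

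$$
\begin{aligned}
H(S_0^n|W)&=n(h-r),\\
\log M_n&\ge H(W)=I(W;S_0^n)+H(W|S_0^n)=n(r+a),\\
\log M_{j,n}&\ge H(W_j|W)=I(W_j;S_0^n|W)+H(W_j|W,S_0^n)\ge n(h-r+b_j)-o(n).
\end{aligned}
$$

By Lemma 2(ii), there is a subsequence along which $r$ converges and the parameters converge to those of a test distribution. The limit satisfies (4) and $\delta_j\le D_j$.

### *B. Proof of Achievability*

The next lemma is Gray-Wyner coding [3] with side information at all terminals. It involves no secrecy, and Appendix B proves it from (F1).

**Lemma 3.** *For every test distribution there are bit strings $V,V_1,V_2$, functions of $(S_0^n,X^n)$, of fixed lengths $na+o(n)$, $nb_1+o(n)$ and $nb_2+o(n)$, such that for $j=1,2$ some function of $(S_0^n,V,V_j)$ reproduces $S_j^n$ with expected per-letter distortion at most $\delta_j+o(1)$.*

Fix a test distribution with $\delta_j\le D_j$ and an $r$ satisfying (4).

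*Codebook Generation:* Take the code of Lemma 3. At most $2^{nh+n^{2/3}}$ sequences $s_0^n$ have probability at least $2^{-nh-n^{2/3}}$, and by (F1) they carry total probability $1-o(1)$. Give these sequences distinct labels of $\lceil nh+n^{2/3}\rceil$ bits, and give all other sequences the zero label.

*Encoding:* Split the label of $S_0^n$ into its first $\lfloor nr\rfloor$ bits $J'$ and the remainder $J''$. Let $K$ be the rank of $V$ given $Z=S_0^n$, as in Lemma 1. Send

$$W=(J',K),\qquad W_j=(J'',V_j).$$

The rates tend to $r+a\le R$ and $h-r+b_j\le R_j$.

*Decoding:* Receiver $j$ recovers $S_0^n$ from $(J',J'')$ with probability $1-o(1)$. It then finds $V$ from $(S_0^n,K)$ and applies the decoder of Lemma 3. Since $d_j$ is bounded, errors in $S_0^n$ add only $o(1)$ to the distortion.

*Equivocation Analysis:* The string $V$ has $O(n)$ bits, so Lemma 1 gives

$$I(S_0^n;W)\le H(J')+I(S_0^n;K)\le nr+\log n+O(1).$$

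As $h-r\ge\Delta$, we obtain $H(S_0^n|W)\ge n\Delta-\log n-O(1)$. This proves Theorem 5. □

## Appendix B: Proof of Lemma 3

*One sampling step:* Let $(A,B,C)$ be finitely-valued random variables. Let $p$ be the $n$-fold product of their law, and denote the corresponding sequences by $\alpha,\beta,\gamma$. Put

$$L=2^{nI(B;C|A)+n^{2/3}},\qquad N=\lceil nL\rceil.$$

For each $\alpha$, draw a list of $N$ independent samples from $p(\cdot|\alpha)$, or take any list if $p(\alpha)=0$. On input $(\alpha,\beta)$, scan the list for $\alpha$ and, using independent coins, accept an entry $\gamma$ with probability

$$\min\Big\{1,\ \frac{p(\gamma|\alpha,\beta)}{L\,p(\gamma|\alpha)}\Big\}.$$

Select the first accepted entry. If there is none, or if $p(\alpha,\beta)=0$, select the first entry. The selected position takes $\lceil\log N\rceil=nI(B;C|A)+o(n)$ bits.

Fix an input with $p(\alpha,\beta)>0$. Over the lists and coins, the trials are independent and each accepts with probability at most $1/L$. So any $\gamma$ with $p(\gamma|\alpha,\beta)\le L\,p(\gamma|\alpha)$ is selected with probability at least

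$$\sum_{m=0}^{N-1}\Big(1-\frac1L\Big)^m\,\frac{p(\gamma|\alpha,\beta)}{L}\ \ge\ (1-e^{-n})\,p(\gamma|\alpha,\beta).$$

Under $p$, the logarithm of $p(\gamma|\alpha,\beta)/p(\gamma|\alpha)$ is an i.i.d. sum with mean $nI(B;C|A)$. By (F1), the condition on $\gamma$ therefore holds with $p$-probability $1-o(1)$.

Thus, if the input has law $p(\alpha,\beta)$ and is independent of the lists and coins, the joint law of the input and the selected entry is within $o(1)$ of $p$ in total variation. The same holds if the input law is only within $o(1)$ of $p(\alpha,\beta)$, because a channel does not increase total variation.

*The code:* Apply this step with $(A,B,C)=(S_0,X,U)$. Call the selected position $V$ and the selected entry $U^n$. Then, for $j=1,2$, apply it with $(A,B,C)=((S_0,U),X,\hat S_j)$ and fresh lists and coins, obtaining $V_j$ and $\hat S_j^n$. Given the lists, $(S_0^n,V,V_j)$ determines $\hat S_j^n$.

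For each $j$, the law of $(X^n,\hat S_j^n)$ is within $o(1)$ of the corresponding i.i.d. law. By (F1), with probability $1-o(1)$ the per-letter distortion is at most $\delta_j+n^{-1/3}$ for both $j$. The lists and coins are independent of the source, so some fixed choice of them preserves this probability bound. Since $d_j$ is bounded, the lemma follows. □

## Appendix C: Proof of Theorem 4

Here $S_0$ is constant, so $H(X|U)=H(X)-a$. Since $W$ is a function of $X^n$, every code satisfies

$$H(X^n|W)=nH(X)-H(W). \tag{5}$$

*Converse:* Lemma 2(i) gives $\log M_n\ge H(W)=na$ and $\log M_{j,n}\ge nb_j$. By (5), $H(X^n|W)=n(H(X)-a)$. Pass to a convergent subsequence using Lemma 2(ii).

*Achievability:* Send $W=V$ and $W_j=V_j$ from Lemma 3. Then $H(W)\le na+o(n)$, and (5) gives $H(X^n|W)\ge nH(X|U)-o(n)$. □

## Appendix D: Proofs of Theorems 1, 2 and 3

### *A. Proof of Theorem 1*

In Theorem 4, let $S_2$ be the Helper model's $S_0$, let $\hat S_2$ have a one-letter alphabet, and take $d_2=0$ and $R_2=D_2=0$. Receiver 2 then has no task, and both the model and the region become those of Theorem 1. □

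### *B. Proof of Theorem 2*

In Theorem 5, let $S_2$ and $\hat S_2$ be constant, with $d_2=0$, $D_2=0$ and $R_2=\log|\mathcal S_0|$. Receiver 2 can be sent $S_0^n$ verbatim, so achievability is the same as in Helper model (b). The conditions in (3) for $j=2$ follow from $R\ge a$ and $\Delta\le h$.

Write $\rho=\rho(D_1)$. Since $a+b_1\ge I(\hat S_1;S_1|S_0)\ge\rho$, conditions (3) imply (2).

Conversely, assume (2) and let $\hat S_1$ attain $\rho$. Using an independent coin, let $U$ equal $\hat S_1$ with probability $\lambda$ and an erasure symbol otherwise. Then $a=\lambda\rho$ and $b_1=(1-\lambda)\rho$. Choose $\lambda$ so that $a=\min\{R,\rho\}$. By (2),

$$\Delta+b_1=\max\{\Delta,\ \Delta+\rho-R\}\le R_1,$$

and the other conditions in (3) are immediate. □

### *C. Proof of Theorem 3*

Use the test distribution just constructed, with $r,J',J'',V,V_1$ as in Appendix A. Apply Lemma 2(i) to the messages $(V,V_1)$. It gives

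$$H(V,V_1|S_0^n)\ge n\rho(D_1+o(1))\ge n\rho-o(n).$$

The last step holds because any limit point of the minimizers is feasible for $D_1$. Subtracting the length of $V_1$ gives $H(V|S_0^n)\ge na-o(n)$.

Let the key be the first $\lfloor n\kappa\rfloor$ bits of $V$, and let the plaintext be the first $\lfloor n\kappa\rfloor$ bits of $J''$. These bits exist because, by construction, $V$ has at least $na\ge n\kappa$ bits and $J''$ has at least $n\Delta\ge n\kappa$ bits. Form $\tilde V$ from $V$ by adding the plaintext to the key modulo 2.

Send $W=(J',\tilde V)$ publicly. Privately, send $(J'',V_1)$ with the plaintext replaced by the key. The rates are unchanged, and the receiver recovers $J',J'',V$ and $V_1$.

Given $S_0^n$, the string $\tilde V$ is a bijective function of $V$. Hence

$$I(S_0^n;\tilde V)=H(\tilde V)-H(V|S_0^n)=o(n).$$

It follows that $H(S_0^n|W)\ge n(h-r)-o(n)\ge n\Delta-o(n)$. □
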